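# Entanglement Level Statistics of Thermal Pure States: A Threshold at One Third

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the modular Hamiltonian $K=-\ln\rho_A$ of a thermal pure state, a complex Gaussian vector whose covariance is the canonical or a soft-edged microcanonical density matrix of a finite-range lattice Hamiltonian. We assume a subextensive boundary, a limiting free energy that is differentiable at the given temperature, and positive entropy density. If $A$ contains a fraction $1/3<f<2/3$ of the sites, we prove that the gaps of $K$, sampled with the Schmidt probabilities, have GUE statistics. The locally unfolded spectral form factor then has a ramp and a plateau. This holds in any dimension, whether or not the Hamiltonian is chaotic. The value $1/3$ cannot be lowered. For microcanonical states with $f<1/3$, $K$ has the gap statistics of the Hamiltonian of mean force, provided the levels of the latter do not cluster, and we give examples in which these are not GUE.

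## 1 Introduction

Level repulsion is one of the oldest signatures of quantum chaos. The spectrum of a chaotic Hamiltonian is expected to have the local statistics of a random matrix [1], which appear in the spectral form factor as a linear ramp followed by a plateau [2].

The same question can be asked about the modular Hamiltonian $K=-\ln\rho_A$ of a pure state on $A\cup B$. There are two competing reasons to expect a ramp. A strong form of eigenstate thermalization [3] identifies $K$ with the physical Hamiltonian of $A$, so $K$ should be chaotic exactly when that Hamiltonian is. On the other hand, a Haar random state has a Wishart density matrix, which gives a ramp with no Hamiltonian at all.

Random matrix statistics of $K$ were observed numerically in [4–6]. Cao and Faulkner [7] derived the ramp of a Haar random state from annular non-crossing permutations. Using the equilibrium approximation of [8], they extended it to microcanonical states in which the interaction across the cut is neglected, so that $\rho_A$ splits into Wishart blocks. Wang and Yang [9] obtained a semiclassical ramp for spherical regions in holographic theories. These calculations do not reach the plateau. Canonical typicality [10] and the fluctuations around it [11] describe $\rho_A$ without resolving its levels. The universality theorems for deformed and correlated random matrices [12–14] require regularity of the density of states, which is not available for a general many-body Hamiltonian on exponentially small scales.

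In this paper we treat the Gaussian ensemble behind the equilibrium approximation, keeping the interaction across the cut. Under the thermodynamic assumptions of Section 2, we prove that $K$ has GUE gap statistics whenever the subsystem fraction obeys
$$\tfrac13<f<\tfrac23 .$$
In this range the modular ramp says nothing about chaos of the Hamiltonian. For microcanonical states with $f<1/3$, under a non-clustering condition, we prove that $K$ instead inherits the level statistics of the equilibrium reduced density matrix.

Our strategy is to find a small GUE block inside the state, one for each narrow window of Schmidt values, and to show that it controls the gaps in that window. No information about the fine density of states is needed. Several ingredients have precedents. The mechanism is that of the Rosenzweig–Porter model [15]. Reduction to a Gaussian block by a Schur complement comes from [16]. Gaussian blocks in a spectral window appear in the work of Yang and Yin on the Anderson model [17], which builds on preprints of OpenAI. Conditioning a log-gas on its exterior follows [18,19], and Appendix A adapts Lubinsky's use of entire functions [20].

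Section 2 states the results. Section 3 explains the threshold and reduces the main theorem to a general criterion, which is proved in Section 4. Section 5 treats small subsystems, and Section 6 lists open questions. Technical proofs are in the appendices.

## 2 Thermal Pure States and Gap Statistics

Let $\Lambda\subset\mathbb Z^D$ have $L$ sites, each carrying a spin of fixed finite dimension. The Hamiltonian $H$ is a sum of terms $H_Z$, $Z\subset\Lambda$, whose diameters and norms are bounded uniformly in $L$. We split $\Lambda=A\cup B$ with $|A|/L\to f\in(0,1)$ and write $H=H_A+H_B+H_\partial$. We fix $\beta>0$ and assume throughout:

* **(H1)** $H_\partial$ contains $o(L)$ terms.
* **(H2)** For $b$ near $\beta$, both $|A|^{-1}\ln\operatorname{tr}e^{-bH_A}$ and $|B|^{-1}\ln\operatorname{tr}e^{-bH_B}$ converge to a function $p(b)$ that is differentiable at $\beta$. With $e_\beta=-p'(\beta)$, the entropy density $s=p(\beta)+\beta e_\beta$ is positive.

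For translation-invariant interactions and box-shaped regions the limit always exists, and differentiability fails only at first-order transitions.

Let $\rho_\beta$ be the Gibbs state of $H$. An *equilibrium ensemble* is a density matrix $\Sigma$ that is a function of $H$ and obeys, for some constant $C$,
$$e^{-o(L)-C|H-e_\beta L|}\rho_\beta\le\Sigma\le e^{o(L)}\rho_\beta .\tag{2.1}$$
We call it *microcanonical* if also $\|\Sigma\|\le e^{-sL+o(L)}$. The Gibbs state is an equilibrium ensemble. By the level count in Section 3, two microcanonical examples are
$$\Sigma\propto\frac1{1+e^{2\beta(H-e_\beta L)}},\qquad \Sigma\propto\frac1{\cosh 2\beta(H-e_\beta L)} .\tag{2.2}$$
The first is a filled energy shell with a soft edge, and the second is a window of width $O(1)$. Windows with sharp edges violate (2.1).

The *thermal pure state* [21] is the centered complex Gaussian vector $X$ with covariance $\Sigma$. Regard $X$ as a matrix with rows indexed by $A$, columns indexed by $B$, and singular values $\sigma_1\ge\sigma_2\ge\dots$. Then $\rho_A=XX^*/\|X\|_2^2$, where $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Wick's theorem for the moments of $XX^*$ gives exactly the sums over permutations in [7,8]. We write $\lambda_k=\sigma_k^2/\|X\|_2^2$ and $\kappa_k=-\ln\lambda_k$.

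Let $\Phi$ be a continuous function on the simplex $\Delta_r=\{g\in[0,1]^r:\sum g_i=1\}$. For a nondecreasing sequence $x$ define
$$\Phi_k(x)=\Phi\Big(\frac{x_{k+1}-x_k}{x_{k+r}-x_k},\dots,\frac{x_{k+r}-x_{k+r-1}}{x_{k+r}-x_k}\Big),$$
and set $\Phi_k=0$ where this is undefined. Let $\langle\Phi\rangle$ be the mean of $\Phi_0$ for the sine process, with kernel $\frac{\sin\pi(u-v)}{\pi(u-v)}$, conditioned to have a point at $x_0=0$. We say that $K$ *has GUE statistics* if, for all $r$ and $\Phi$,
$$\sum_k\lambda_k\Phi_k(\kappa)\longrightarrow\langle\Phi\rangle\quad\text{in probability}.$$
This is a statement about a single typical state, with each level counted by its Schmidt probability.

**Theorem 1.** *Assume (H1), (H2) and $1/3<f<2/3$. For every equilibrium ensemble, $K$ has GUE statistics.*

To see the ramp, we measure modular time in units of the local Heisenberg time:
$$g_r(\tau)=\sum_k\frac{\lambda_k}{r}\Big|\sum_{j=0}^r\exp\Big(2\pi i\tau r\,\frac{\kappa_{k+j}-\kappa_k}{\kappa_{k+r}-\kappa_k}\Big)\Big|^2 .$$

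**Corollary.** *Under the assumptions of Theorem 1,*
$$\lim_{r\to\infty}\lim_{L\to\infty}g_r(\tau)=\delta(\tau)+\min(|\tau|,1)\tag{2.3}$$
*after integration against any Schwartz function with compactly supported Fourier transform. The inner limit is in probability.*

For the converse, let $a_1\ge a_2\ge\dots$ be the eigenvalues of $\bar\rho=\operatorname{tr}_B\Sigma$. The numbers $\bar\kappa_k=-\ln a_k$ are the levels of the Hamiltonian of mean force.

**Theorem 2.** *(a) Assume (H1), (H2) and $f<1/3$, and let $\Sigma$ be microcanonical. Suppose that for some $r$ and every $\delta>0$,*
$$\sum_k a_k\,\mathbf 1\{a_k-a_{k+r}<e^{-(2fs+\delta)L}\}\to0 .\tag{2.4}$$
*Then $\sum_k\lambda_k\Phi_k(\kappa)-\sum_ka_k\Phi_k(\bar\kappa)\to0$ in probability for every continuous $\Phi$ on $\Delta_r$.*

*(b) For every $f<1/3$ and $\beta>0$ there is a system of free spins obeying (H1) and (H2), with a microcanonical ensemble, for which $K$ does not have GUE statistics.*

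The mean spacing of the typical $a_k$ is $e^{-2fsL+o(L)}$, so (2.4) excludes clusters that are exponentially tighter than the mean spacing. The case $f>2/3$ follows by exchanging $A$ and $B$.

Below, $C$ denotes constants that may change from line to line, and random quantities converge in probability. The named matrix inequalities can be found in [22].

## 3 Physical Origin of the Threshold

We begin with a heuristic count. Let $N_A=e^{fsL}\le N_B=e^{(1-f)sL}$. The typical singular values of $X$ have size $N_A^{-1/2}$ and spacing $N_A^{-3/2}$. The Gaussian noise couples neighbouring singular values with strength $(N_AN_B)^{-1/2}$. It mixes them when $N_B\ll N_A^2$, that is, when $f>1/3$.

The following criterion makes this precise without reference to a lattice. We write $P^\perp=1-P$ and let $P\otimes Q$ act on matrices by $X\mapsto PXQ$, absorbing a transpose into $Q$.

**Theorem 3.** *Fix $0<c<1/10$. Consider a sequence of centered complex Gaussian matrices $X$ with covariance $\Sigma$, where $\operatorname{tr}\Sigma=1$ and $\|\Sigma\|\to0$. Suppose there are positive numbers $t\to0$ and projectors $P$ on $\mathcal H_A$, $Q$ on $\mathcal H_B$ and $R$ on $\mathcal H_A\otimes\mathcal H_B$ such that*
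$$\Sigma\ge tR,\qquad \|R^\perp(P\otimes Q)\|\le t^c,\qquad \operatorname{tr}\Sigma(P\otimes Q)^\perp\le t^c,\tag{3.1}$$
$$\sum_k\sigma_k^2\,\mathbf 1\{\sigma_k^2>t^{1/3+c}\}\to0 .\tag{3.2}$$
*Then $K$ has GUE statistics.*

### Proof of Theorem 1

Put $H_0=H_A+H_B$. By (H1), the pressure of $H$ also tends to $p$. The exponential Chebyshev inequality and (H2) show that, in the Gibbs states of $H_A$, $H_B$ and $H$, the energy is within $\delta L$ of $e_\beta$ times the volume except with probability $e^{-c(\delta)L}$, where $c(\delta)>0$. The numbers of levels in these windows are therefore $e^{s|A|}$, $e^{s|B|}$ and $e^{sL}$, up to factors $e^{\pm C\delta L}$.

Let $P$ and $Q$ project on the windows of $H_A$ and $H_B$. Let $R_\delta$ and $R^0_\delta$ project on those of $H$ and $H_0$. We take $R=R_{3\delta}$. Then (2.1) gives $\Sigma\ge tR$ with $t=e^{-(s+C\delta)L}$.

Next we use an argument of [23]. A $k$-fold commutator of $H_0$ with one local term has norm at most $C^{k+1}k!$. Hence $\|e^{bH_0}H_\partial e^{-bH_0}\|=o(L)$ for $|b|$ at most some constant $b_0>0$. Gronwall's inequality gives $\|e^{\pm b_0H}e^{\mp b_0H_0}\|\le e^{o(L)}$. A product of spectral projectors of $H$ and $H_0$ on half-lines separated by $\gamma L$ therefore has norm at most $e^{-b_0\gamma L+o(L)}$. In particular, $\|R^\perp(P\otimes Q)\|$ and $\|(R^0_{2\gamma})^\perp R_\gamma\|$ are exponentially small for fixed $\delta,\gamma>0$.

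Since $R^0_{2\gamma}$ commutes with $P\otimes Q$,
$$\operatorname{tr}\rho_\beta(P\otimes Q)^\perp\le\operatorname{tr}\rho_\beta R_\gamma^\perp+\|(R^0_{2\gamma})^\perp R_\gamma\|^2+\|\rho_\beta R_\gamma\|\operatorname{tr}R^0_{2\gamma}(P\otimes Q)^\perp .$$
Comparison with the Gibbs state of $H_0$ bounds the last term by $e^{(3\beta\gamma-c(\delta))L+o(L)}$. For small $\gamma$ all three terms are exponentially small. By (2.1), this proves (3.1) for small $c$. It also gives $\|\Sigma\|\le\|\Sigma R_\gamma\|+\operatorname{tr}\Sigma R_\gamma^\perp\to0$.

Finally let $X_1=(P\otimes Q)R_\delta X$. Then $\mathbb E\|X-X_1\|_2^2\to0$, and the covariance $\Sigma_1$ of $X_1$ is at most $e^{-(s-C\delta)L}P\otimes Q$. With $f_0=\min(f,1-f)$, Wick's theorem gives
$$\mathbb E\operatorname{tr}(X_1X_1^*)^2=\operatorname{tr}(\operatorname{tr}_B\Sigma_1)^2+\operatorname{tr}(\operatorname{tr}_A\Sigma_1)^2\le\|\operatorname{tr}_B\Sigma_1\|+\|\operatorname{tr}_A\Sigma_1\|\le e^{-(f_0s-C\delta)L}.$$
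For each $k$, either $\sigma_k(X_1)$ or $|\sigma_k(X)-\sigma_k(X_1)|$ is at least $\sigma_k(X)/2$. By Mirsky's inequality, the sum in (3.2) is at most
$$4\|X-X_1\|_2^2+16\,t^{-1/3-c}\operatorname{tr}(X_1X_1^*)^2 .$$
Since $f_0>1/3$, this tends to zero if first $\delta$ and then $c$ are chosen small. Theorem 3 now applies. $\square$

## 4 A Hidden GUE and the Ramp

In this section we prove Theorem 3. We fix $\Phi$, which we may take with values in $[0,1]$, and $\varepsilon>0$. Two tools are needed. They are proved in Appendices B and C.

**Proposition 4.** *Let $h$ be a $d\times d$ GUE matrix with density proportional to $e^{-\operatorname{tr}h^2}$, and let $h_0$ be any Hermitian matrix. Let $\mu_1\le\dots\le\mu_d$ be the eigenvalues of $h_0+h$, and put $S=\sum_k(1+\mu_k^2)^{-1}$. There is $C=C(\Phi,\varepsilon)$ such that for $T\ge C$, with probability at least $1-e^{-T^{1/9}}$:*

1. *every run $\mathcal I$ of consecutive eigenvalues in $[-2,2]$ satisfies $\big|\sum_{k\in\mathcal I}(\Phi_k(\mu)-\langle\Phi\rangle)\big|\le\varepsilon|\mathcal I|+C(S+T)^{7/8}$;*
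2. *at most $C(S+T)^{7/8}$ gaps in $[-2,2]$ are shorter than $(S+T)^{-6}$.*

**Lemma 5.** *Let $\mathcal A,\mathcal B$ be Hermitian, $\Pi$ a projector, and $\Gamma=\mathbf 1_{[-7,7]}(\mathcal A)$. Suppose $\|\mathcal A-\mathcal B\|\le\gamma$ and $\|\Pi^\perp\Gamma\|^2\le\gamma\le1/10$. Suppose that $\mathcal B$ and its compression to the range of $\Pi^\perp$ are invertible, and let $\mu_k$ be the eigenvalues of the Schur complement of $\mathcal B$ on the range of $\Pi$.*

*Then the eigenvalues of $\mathcal A$ in $[-1,1]$, taken in order, lie within $5\gamma$ of consecutive $\mu_k$. Moreover, the $i$th smallest $|\mu_k|$ is at least the $i$th smallest eigenvalue of $|\mathcal A|$ minus $\gamma$.*

### Dividing the Spectrum

By (3.1), $\operatorname{rank}P\cdot\operatorname{rank}Q\le\operatorname{rank}R\le1/t$. So $PXQ$ has rank at most $t^{-1/2}$, while $\|X-PXQ\|_2\to0$. The singular values below $2t^{1/3}$ thus have vanishing total weight $\sum\sigma_k^2$. By (3.2), so do those above $z_*=t^{1/6+c/2}$. Also $\|X\|_2\to1$, because $\operatorname{tr}\Sigma^2\to0$.

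Set $T=t^{-c/200}$ and choose powers of two
$$M\asymp T^{25},\qquad w_0\asymp t^{1/2+c},\qquad w_1\asymp t^3 .$$
Start with the dyadic intervals of length $w_0$ contained in $[t^{1/3},2z_*]$. Bisect any interval containing more than $T^2$ singular values, and repeat, stopping at length $w_1$. Call the resulting intervals *leaves*. Only $O(\ln T)$ lengths occur.

We write $W=[z,z+w)$ for a dyadic interval and $N_W$ for the number of singular values in it. The parent of a leaf, if it has one, contains more than $T^2$ of them. Hence
$$T\sum_{\rm leaves}z^2\le CT\Big(\frac{z_*^3}{w_0}+\frac{\ln T}{T^2}\|X\|_2^2\Big)\to0 .\tag{4.1}$$
A family of leaves is *negligible* if its sum of $z^2N_W$ tends to zero.

**Lemma 6** (Appendix C). *The leaves with $N_W>T^2$ are negligible.*

For an interval $I=[y,y+\ell)$ with $\ell\le y$, define the smoothed count
$$S_I(X)=\sum_k\omega_I(\sigma_k),\qquad\omega_I(x)=\frac{x^2}{x^2+y^2}\cdot\frac1{1+(x-y)^2/\ell^2}.$$
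Summing over dyadic intervals of one length gives
$$\sum_Iy^2S_I(X)\le C\|X\|_2^2 .\tag{4.2}$$

### A Second Copy of the State

Fix a length $w$. Since $w^2R\le\Sigma$, we can write
$$X=X'+wRG,\qquad Y=X'+wR\tilde G,$$
where $X',G,\tilde G$ are independent and $G,\tilde G$ are standard complex Gaussians. The copy $Y$ has the same law as $X$ and is independent of $G$. We do this for all lengths on one probability space, independently given $X$.

Let $\hat X=\begin{pmatrix}0&X\\X^*&0\end{pmatrix}$, whose positive eigenvalues are the nonzero $\sigma_k$. Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[-2,2]$ and to $0$ outside $[-3,3]$. For each $W$, let $I=[y,y+\ell)$ be the dyadic interval of length $\ell=Mw$ containing it. Note that $\ell/y\to0$ uniformly. Define
$$F_I(X)=\chi\Big(\frac{\hat X-y}{\ell}\Big)\,\chi\Big(\frac{S_I(X)}{MT^3}\Big).$$
The next lemma says that $X$ and $Y$ have nearly the same singular subspaces on the scale $\ell$.

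**Lemma 7** (Appendix C). *For each length $w$, $\ \mathbb E\sum_Iy^2\|F_I(X)-F_I(Y)\|_2^2\le CT^3/M$.*

Let $\Pi$ project on the range of $F_I(Y)$. Its rank $d$ is at most $CMT^3\le CT^{28}$. Collect the corresponding singular vectors of $Y$ into isometries $U,V$, and put $\Omega_\pm=2^{-1/2}\binom{U}{\pm V}$. Then $\Pi=\Omega_+\Omega_+^*$. Define
$$\eta_I^2=\|P^\perp U\|_2^2+\|Q^\perp V\|_2^2+y^{-2}\|(\hat X-\hat Y)\Omega_-\|_2^2 .$$
Each singular vector occurs for at most seven intervals $I$, so
$$\mathbb E\sum_Iy^2\eta_I^2\le C\,\mathbb E\big(\|P^\perp Y\|_2^2+\|YQ^\perp\|_2^2+\|X-Y\|_2^2\big)\le C(t^c+w^2/t)\le CT^{-200}.\tag{4.3}$$

Let $\Gamma_W$ be the spectral projector of $\hat X$ on $[z-7w,z+7w]$, and put
$$\theta_W=\|(F_I(X)-F_I(Y))\Gamma_W\|_2^2 .$$
By bounded overlap, $\sum_{W\subset I}\theta_W\le C\|F_I(X)-F_I(Y)\|_2^2$. Call a leaf *good* if
$$N_W\le T^2,\quad S_W(X)\le T^3,\quad S_I(X)\le MT^3,\quad\theta_W\le T^{-19},\quad\eta_I\le T^{-50}.$$
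The leaves that are not good are negligible. For the first condition this is Lemma 6. The leaves of one length that obey the first condition and violate another have
$$\sum z^2N_W\le\frac1T\sum_Wz^2S_W+\frac CT\sum_Iy^2S_I+T^{21}\sum_Wz^2\theta_W+CMT^{102}\sum_Iy^2\eta_I^2 .$$
By (4.2), (4.3) and Lemma 7, the right side has expectation $O(1/T)$, and there are $O(\ln T)$ lengths.

### Extracting the Block

For every dyadic $W$, leaf or not, let $h$ be the Hermitian part of $U^*GV$. Given $X'$ and $\tilde G$, it is a GUE matrix normalized as in Proposition 4, and it is independent of $G-UhV^*$. It is therefore conditionally independent of
$$X''=X-wR(UhV^*).$$
Define
$$\mathcal B=\frac{z-\hat X''}{w}-\Omega_+h\Omega_+^* .$$
If necessary, add an arbitrarily small scalar, chosen independently of $h$, to make its compression to the range of $\Pi^\perp$ invertible. The Schur complement of $\mathcal B$ is then $h_0-h$, with $h_0$ independent of $h$, and it is almost surely invertible.

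There are only polynomially many $W$ in terms of $T$. So with probability tending to one, the conclusions of Proposition 4 and the bound $\|h\|_2\le T^{29}$ hold for all of them at once. We work on this event and fix a good leaf.

The Hermitization of $UhV^*$ is $\Omega_+h\Omega_+^*-\Omega_-h\Omega_-^*$. Hence
$$\mathcal B=\frac{z-\hat X}{w}-\Omega_-h\Omega_-^*-\hat{\mathcal E},\qquad\mathcal E=R^\perp(UhV^*),$$
and (3.1) gives $\|\mathcal E\|_2\le(t^c+2\eta_I)\|h\|_2$.

Let $\Gamma_-=\mathbf 1_{(-\infty,0]}(\hat X)$. A column $\xi$ of $\Omega_-$ obeys $\hat Y\xi=-\sigma\xi$ with $\sigma\ge y/2$, and so $(\hat X+\sigma)\xi=(\hat X-\hat Y)\xi$. It follows that $\|\Gamma_-^\perp\Omega_-\|\le2\eta_I$. Therefore
$$\mathcal A=\frac{z-\hat X}{w}-\Gamma_-\Omega_-h\Omega_-^*\Gamma_-$$
satisfies $\|\mathcal A-\mathcal B\|\le CT^{-21}$.

On the range of $\Gamma_-^\perp$, the eigenvalues of $\mathcal A$ are exactly $(z-\sigma_k)/w$. On the range of $\Gamma_-$ they exceed $z/2w$. Thus $\mathbf 1_{[-7,7]}(\mathcal A)=\Gamma_W$. Since $F_I(X)\Gamma_W=\Gamma_W$ and $\Pi^\perp F_I(Y)=0$, we also have $\|\Pi^\perp\Gamma_W\|^2\le\theta_W$.

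Lemma 5 now applies with $\gamma=T^{-19}$. The rescaled singular values in $W$ lie within $5T^{-19}$ of a run of eigenvalues $\mu_k$ of the Schur complement. The second statement of the lemma gives
$$S=\sum_k(1+\mu_k^2)^{-1}\le CS_W+Cd\,w^2/z^2\le CS_W+1\le CT^3 .$$
By Proposition 4(2), all but $C(S+T)^{7/8}$ gaps of the run exceed $T^{-18}/C$, which is much larger than the matching error. Since $w/z\to0$, passing from $-\sigma_k$ to $\kappa_k$ changes normalized gaps within $W$ by $o(1)$. Uniform continuity of $\Phi$ and Proposition 4(1) now give
$$\Big|\sum_{\sigma_k\in W}\big(\Phi_k(\kappa)-\langle\Phi\rangle\big)\Big|\le2\varepsilon N_W+C\big(T+T^{-1/8}S_W\big).$$
Multiply by $z^2$ and sum over good leaves, using (4.1) and (4.2). As $\sigma_k^2=z^2(1+o(1))$ in $W$, we obtain
$$\Big|\sum_k\lambda_k\Phi_k(\kappa)-\langle\Phi\rangle\Big|\le2\varepsilon+o(1).$$
This proves Theorem 3. $\square$

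### The Ramp and the Plateau

For a test function $\varphi$ as in the Corollary, Theorem 1 gives
$$\int g_r\varphi\,d\tau\to\frac1r\,\mathbb E\sum_{i,j=0}^r\hat\varphi\Big(\frac{r(x_i-x_j)}{x_r}\Big),$$
where $x$ is the conditioned sine process. The sine process is ergodic [24], and hence so is its gap sequence. Thus $x_r/r\to1$, and the average converges almost surely to
$$\hat\varphi(0)+\int\hat\varphi(u)\Big(1-\frac{\sin^2\pi u}{\pi^2u^2}\Big)du .$$
On $\{x_r\le2r\}$ the average is bounded by ergodic averages of a local point count, which are uniformly integrable. On the complement it is $O(r)$, and this event has probability $O(r^{-2}\ln r)$ because the number variance is logarithmic. The expectations therefore converge too, and Fourier transformation gives (2.3). $\square$

## 5 Small Subsystems

We now prove Theorem 2(a). Put $N_A=e^{fsL}$. Since $f<1/3$, we have $\|\Sigma\|\le N_A^{-3-\gamma}$ for some $\gamma>0$. Fix $0<\delta<\gamma/5$.

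By Section 3, $\bar\rho$ is within $o(1)$ in trace norm of $\operatorname{tr}_B[(P\otimes Q)\Sigma(P\otimes Q)]$. This matrix has rank at most $\operatorname{rank}P$ and norm at most $\|\Sigma\|\operatorname{rank}Q$. Taking the energy windows narrow enough and using (2.4), we see that the set
$$\mathcal I=\{k:\ N_A^{-1-\delta}\le a_k\le N_A^{-1+\delta},\ \ a_k-a_{k+r}\ge N_A^{-2-\delta}\}$$
has total weight $\sum_{\mathcal I}a_k\to1$.

Let $\mathcal G(z)=(XX^*-z)^{-1}$. Gaussian integration by parts gives
$$(\bar\rho-z)\,\mathbb E\mathcal G=1+\mathbb E\big[\mathcal S(X^*\mathcal GX)\,\mathcal G\big],\qquad\mathcal S(F)_{ii'}=\sum_{jj'}\Sigma_{ij,i'j'}F_{jj'} .$$
Here $\|\mathcal S(F)\|\le\|\Sigma\|\operatorname{tr}|F|$, as one checks on matrices of rank one. Work in an eigenbasis $e_k$ of $\bar\rho$, and take $z_k=a_k+i\eta$ with $\eta=N_A^{-2-2\delta}$. Then
$$\mathbb E\big[1-\eta\operatorname{Im}\mathcal G_{kk}(z_k)\big]\le\frac{\|\Sigma\|}{\eta}\,\mathbb E\sum_l\frac{\sigma_l^2}{|\sigma_l^2-z_k|}.$$
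An interval of length $\eta$ contains at most $r$ of the $a_k$ with $k\in\mathcal I$. So $\sum_{\mathcal I}a_k/|x-z_k|\le CLN_A^{-1+\delta}/\eta$ for every real $x$, and
$$\mathbb E\sum_{k\in\mathcal I}a_k\big[1-\eta\operatorname{Im}\mathcal G_{kk}(z_k)\big]\le CLN_A^{5\delta-\gamma}\to0 .\tag{5.1}$$

If $u_l$ are the eigenvectors of $XX^*$, the bracket in (5.1) is at least
$$\tfrac12\sum_l|\langle e_k,u_l\rangle|^2\,\mathbf 1\{|\sigma_l^2-a_k|>\eta\}.$$
The overlaps form a doubly stochastic matrix, which by Birkhoff's theorem is an average of permutations. Hence there is an injection $\pi$, defined on a subset of $\mathcal I$ of weight tending to one, with $|\sigma_{\pi(k)}^2-a_k|\le\eta$. After sorting we may take $\pi$ increasing. Since $\eta\ll a_k$ and $\|X\|_2\to1$, the unmatched $\sigma_l^2$ also have vanishing weight. In particular $a_1,\sigma_1\to0$.

We have $\sum_k(a_k-a_{k+r})\le ra_1\to0$, and likewise for $\sigma_k^2$. So we may discard every $k$ for which $a_{k+r}<a_k/2$, or for which an unmatched index occurs within $r$ places after $k$ or after $\pi(k)$. For each remaining $k$, the levels $a_k,\dots,a_{k+r}$ are matched to consecutive levels, with errors $\eta\ll a_k-a_{k+r}$. Thus $\Phi_{\pi(k)}(\kappa)-\Phi_k(\bar\kappa)\to0$ uniformly. $\square$

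### Free Spins

Suppose $H_\partial=0$ and take the first ensemble in (2.2), written as $\Sigma=\phi(H)$. Then $\bar\rho=a(H_A)$, where $a(x)=\operatorname{tr}\phi(x+H_B)$ is smooth and decreasing. The levels $\bar\kappa_k$ are thus the physical levels of $H_A$ after a smooth change of variable. The level count of Section 3 gives
$$-a'(x)\ge e^{-(fs+C\delta)L}\qquad\text{for }\big|x-e_\beta|A|\big|\le2\delta L .\tag{5.2}$$

To prove Theorem 2(b), take $H=\sum_i(1+\xi_i/L)n_i$, with $n_i\in\{0,1\}$ and the $\xi_i$ independent and uniform in $[0,1]$. Omit one site of $A$ from the sum. Then (H1) and (H2) hold with $p(b)=\ln(1+e^{-b})$, and almost surely every level of $H_A$ has multiplicity exactly two.

The configurations in the window of (5.2) belong to a deterministic set of size $e^{(fs+C\delta)L}$. Two configurations that differ away from the omitted site have energies within $g$ with probability at most $2Lg$. Apart from a set of vanishing weight, each level has weight at most $e^{-(fs-\delta)L}$.

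Take $g=e^{-(fs+C'\delta)L}$ with $C'$ large. By Markov's inequality and Borel–Cantelli, for almost every $\xi$ the levels within $g$ of a different level have vanishing weight. With (5.2) and a sequence $\delta\to0$, this gives (2.4) for $r=2$.

Finally, take $\Phi(g_1,g_2)=\min(g_1,g_2)$. Every $\Phi_k(\bar\kappa)$ vanishes, so part (a) gives $\sum_k\lambda_k\Phi_k(\kappa)\to0$, whereas $\langle\Phi\rangle>0$. $\square$

## 6 Conclusion and Discussion

Under (H1) and (H2), the modular Hamiltonian of a Gaussian thermal pure state has GUE gap statistics for $1/3<f<2/3$, even when $H$ is integrable or classical. For microcanonical states with $f<1/3$ and unclustered levels, it has the gap statistics of the Hamiltonian of mean force. In this setting the two explanations of the modular ramp in the Introduction apply on opposite sides of $f=1/3$.

Several questions remain. First, our theorems concern the Gaussian ensemble. They do not cover a single energy eigenstate or the evolution of a prescribed initial state. Second, we have not treated sharp energy windows, the point $f=1/3$, or real states, where one expects the GOE. Third, sharpness was proved for microcanonical ensembles, and the canonical GUE range may be wider. Finally, (2.3) describes modular times comparable to the local Heisenberg time. Joining it to the early ramp computed from annular non-crossing permutations in [7] would require finding the modular Thouless time.

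## A Log-Gases with Real External Charges

Call a system of $J$ ordered points in a bounded interval $(y_-,y_+)$ *admissible* if its density is proportional to
$$\prod_{i<j}(x_i-x_j)^2\prod_iv(x_i)^2,\qquad v(x)=e^{bx}\prod_l(y_l-x).$$
Here $b$ is real, and the finitely many real $y_l$ lie outside the interval and include $y_\pm$.

**Lemma 8.** *There are $C,c'>0$, depending only on $\Phi$ and $\varepsilon$, such that every admissible system obeys*
$$\mathbb P\Big(\Big|J^{-1}\sum_k\Phi_k(x)-\langle\Phi\rangle\Big|>\varepsilon\Big)\le Ce^{-c'J}.$$

*Proof.* We first show that the mean converges along any sequence of admissible systems with $J\to\infty$. The system is determinantal. Its kernel $\mathcal K$ projects onto the functions $\psi=qv$, with $q$ a polynomial of degree less than $J$, in $L^2(y_-,y_+)$. In particular $\mathcal K(x,x)=\sup_{\|\psi\|\le1}|\psi(x)|^2$.

**The equilibrium density.** Following Mhaskar and Saff (see [25]), maximize over $[a,a']\subset[y_-,y_+]$ the sum of $J\ln(a'-a)$ and the arcsine average of $\ln|v|$ on $[a,a']$. The outward derivative tends to $-\infty$ at $y_\pm$, so the maximum is interior. Rescale the maximizing interval to $[-1,1]$.

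Put $d_l=\operatorname{sgn}(y_l)\sqrt{y_l^2-1}$ and $\alpha_l=y_l-d_l\in(-1,1)$. The arcsine average of $1/(y_l-x)$ is $1/d_l$, so the stationarity conditions are
$$b=\sum_l1/d_l,\qquad J=\sum_l\alpha_l/d_l .\tag{A.1}$$
Since $\alpha_l/d_l=2\alpha_l^2/(1-\alpha_l^2)$, we have $1-|\alpha_l|\ge1/(J+2)$.

Write $x=(\zeta+\zeta^{-1})/2$ with $\zeta=e^{i\theta}$, and define
$$D(\zeta)=e^{b\zeta/2}\prod_l(1-\alpha_l\zeta),\qquad B(\zeta)=\zeta^JD(\zeta)/D(1/\zeta).$$
Then $v(x)\propto D(\zeta)D(1/\zeta)$, and $|B|=1$ on the unit circle. Using (A.1),
$$m(x):=\frac{\zeta B'}{B}=J+bx-\sum_l\frac{x-\alpha_l}{y_l-x}=\sum_l\frac{\alpha_l}{d_l}\,\frac{2(1-x^2)}{(1-\alpha_l\zeta)(1-\alpha_l/\zeta)} .\tag{A.2}$$
For real $\theta$ we have $|\sin\theta|\le|1-\alpha_le^{i\theta}|\le2$. So $J(1-x^2)/2\le m\le2J$ on $[-1,1]$, while $m<0$ on the rest of $(y_-,y_+)$. The density $\varrho=m/(\pi\sqrt{1-x^2})$ on $[-1,1]$ has mass $J$, the winding number of $B$.

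The bound on $1-|\alpha_l|$ shows that $|m|\le CJ$ also on a strip $|\operatorname{Im}\theta|\le c_0/J$, with $c_0$ a small absolute constant. Hence $|B|\asymp1$ there.

**Bounds on the kernel.** Let $\|\psi\|\le1$. The function $(1-\zeta^2)^{1/2}\zeta^{-1}B(\zeta)\psi(x)$ is analytic in the unit disc. Its squared Hardy norm is $\frac2\pi\int_{-1}^1|\psi|^2\le1$. Therefore
$$|\psi(x)|^2\le\frac{|\zeta|^2}{|1-\zeta^2|\,(1-|\zeta|^2)\,|B(\zeta)|^2},\qquad|\zeta|<1 .\tag{A.3}$$
For $x\in(y_-,y_+)$ with $|x|>1$, the sign of $m$ gives $|B|\ge1$, so $\mathcal K(x,x)\le1/(4(x^2-1))$.

On the strip, (A.3) bounds the entire function $\psi(\cos\theta)^2\sin\theta$ by $C/|\operatorname{Im}\theta|$. The square root of its modulus is subharmonic, so the function is at most $CJ$ on the strip of half the width. Thus $\mathcal K(x,x)\le CJ|1-x^2|^{-1/2}$ for $|x|\le1+1/(CJ^2)$. Combining the two bounds,
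$$\int_{|x|>1-\delta}\mathcal K(x,x)\,dx\le C\sqrt\delta\,J+C\ln J .\tag{A.4}$$

**The local limit.** Let $|x_0|\le1-\delta$ and $\varrho_0=\varrho(x_0)$, so that $\varrho_0$ is of order $J$. By (A.2), $m/J$ is analytic and bounded, with a bound depending only on $\delta$, in the disc of radius $\delta/2$ about $x_0$. For $u$ in a compact set and large $J$, (A.3) therefore gives
$$\varrho_0^{-1}|\psi(x_0+u/\varrho_0)|^2\le C\,e^{2\pi|\operatorname{Im}u|}/|\operatorname{Im}u| .$$
By subharmonicity the rescaled functions form a normal family. Every limit is entire, of exponential type at most $\pi$, and of $L^2(\mathbb R)$ norm at most one. By the Paley–Wiener theorem, such functions are reproduced by the sine kernel.

Put $k_J(u,u')=\varrho_0^{-1}\mathcal K(x_0+u/\varrho_0,x_0+u'/\varrho_0)$. The form $\sum c_i\bar c_jk_J(u_i,u_j)$ is the supremum of $|\sum c_i\Psi(u_i)|^2$ over the rescaled functions $\Psi$. So for any limit $k$ of $k_J$, the sine kernel minus $k$ is positive semidefinite.

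In particular $\mathcal K(x,x)\le(1+o(1))\varrho(x)$ uniformly on $|x|\le1-\delta$. Both densities have mass $J$, so (A.4) yields
$$\int|\mathcal K(x,x)-\varrho(x)|\,dx=o(J).$$
Now draw $x_0$ from $\mathcal K(x,x)/J$. By Fubini's theorem, $k_J(u,u)\to1$ in $L^1_{\rm loc}$ in probability. A positive semidefinite kernel with zero diagonal vanishes, so $k_J$ converges locally uniformly to the sine kernel, in probability.

Given a point at $0$, the other points are determinantal with kernel $k_J(u,u')-k_J(u,0)k_J(0,u')/k_J(0,0)$ [26]. Locally uniform convergence of kernels implies convergence of the point processes [26]. Hence $\mathbb E\,J^{-1}\sum_k\Phi_k\to\langle\Phi\rangle$.

**Concentration.** Since the sequence was arbitrary, the convergence is uniform over admissible systems. Cut the $J$ points into consecutive groups of a large fixed size $J_0$. Given all the other points, each group is admissible. The average of $\Phi_k$ computed within a group therefore has conditional mean within $\varepsilon/4$ of $\langle\Phi\rangle$, given the earlier groups. The indices near the ends of groups form a fraction $O(r/J_0+J_0/J)$. The Azuma–Hoeffding inequality finishes the proof. $\square$

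## B Proof of Proposition 4

The eigenvalues have density proportional to
$$\prod_{k<l}(\mu_k-\mu_l)^2\,e^{\mathcal V(\mu)-\sum\mu_k^2},\qquad\mathcal V(\mu)=\ln\int_{U(d)}e^{2\operatorname{tr}h_0U\operatorname{diag}(\mu)U^*}dU .$$
The function $\mathcal V$ is smooth, convex and symmetric. Consequently the forces $\mathcal F_k=\partial_k\mathcal V$ are ordered in the same way as the $\mu_k$.

Condition on the eigenvalues $y$ outside $(-4,4)$, and let $N$ be the number inside. Put
$$n=T+N+\sum_y(1+y^2)^{-1},\qquad b_*=\sum_y2/y .$$
Then $S+T\le n\le17(S+T)$.

**One particle.** Label the inner points at random and fix all but one. Its density is proportional to $q(x)^2e^{\psi(x)}$, where $q$ is a polynomial of degree less than $N$. On $[-3,3]$ we have $\psi''\ge-Cn$ and $\psi'=\mathcal F-b_*+O(n)$. So for $|x|\le2$ and a suitable sign,
$$\psi(x\pm u)\ge\psi(x)+|\psi'(x)|u-Cnu^2,\qquad0\le u\le1 .$$
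Expansion in Legendre polynomials gives $q(x)^2\le N^2|\mathcal J|^{-1}\int_{\mathcal J}q^2$ for $x$ in an interval $\mathcal J$. The same bound holds with an extra factor $36^N$ if $x$ is within $|\mathcal J|$ of $\mathcal J$.

Taking $u\in[0,n^{-1/2}]$ shows that the conditional density is at most $Cn^{5/2}$ on $[-2,2]$. Taking $u\in[1/2,1]$ shows that it is at most $e^{-n}$ wherever $|\psi'(x)|$ exceeds a large multiple of $n$. Except with probability $4ne^{-n}$, we therefore have
$$|\mathcal F_k-b_*|\le C_1n\qquad\text{whenever }|\mu_k|\le2 .\tag{B.1}$$

If $2j$ gaps in $[-2,2]$ are shorter than $(S+T)^{-6}$, there are $j$ disjoint pairs of points that close. By the density bound and successive conditioning, this has probability at most $(CN^2n^{-6}n^{5/2})^j\le(Cn^{-3/2})^j$. Taking $j=\lceil n^{7/8}\rceil$ gives statement (2).

**Blocks.** Order the inner points and cut the labels into blocks of $J=\lfloor n^{1/8}\rfloor$. Call a block *flat* if both of the following hold:

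* its two neighbours $y_\pm$ lie in $[-2,2]$ and $y_+-y_-\le n^{-3/4}$;
* its forces all lie within $n^{1/4}$ of some $b\in b_*+\mathbb Z$ with $|b-b_*|\le C_1n+1$.

The forces are monotone, so on the event (B.1) their total variation in $[-2,2]$ is at most $2C_1n$. The total length of the blocks is bounded. Hence all but $Cn^{3/4}$ of the blocks meeting $[-2,2]$ are flat.

Fix a block, all the points outside it, and a value of $b$. Put $\mathcal U(x)=\mathcal V(x)-\sum x_k^2-b\sum x_k$, as a function of the block configuration. Suppose $x$ is flat with this $b$. For every other configuration $x'$ in $(y_-,y_+)$, convexity of $\mathcal V$ gives
$$\mathcal U(x')\ge\mathcal U(x)-J(n^{1/4}+4)n^{-3/4}\ge\mathcal U(x)-1 .$$
The conditional law of the block is an admissible law tilted by $e^{\mathcal U}$. At such an $x$, its density is therefore at most $e$ times the admissible density.

Apply Lemma 8, and sum over the $O(n)$ values of $b$ and the at most $n$ blocks. Except with probability $Cn^2e^{-c'J}$, every flat block satisfies $|\sum(\Phi_k-\langle\Phi\rangle)|\le\varepsilon J+r$. Any run $\mathcal I$ then has total error at most
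$$\varepsilon|\mathcal I|+rn/J+CJn^{3/4}\le\varepsilon|\mathcal I|+Cn^{7/8}.$$
Since $n\ge T$, the failure probabilities sum to less than $e^{-T^{1/9}}$ for large $T$. $\square$

## C Details of the Reduction

### Proof of Lemma 5

Let $\nu_{\mathcal A}(x)$ and $\nu(x)$ count the eigenvalues below $x$ of $\mathcal A$ and of the Schur complement. By Sylvester's law of inertia, $\mathcal B-x\Pi$ has $\nu(x)+j$ negative eigenvalues, with $j$ independent of $x$.

For a vector $\xi$, put $\xi_1=\Gamma\xi$ and $\xi_2=\Gamma^\perp\xi$. Then
$$\langle\xi,(\Pi-\Gamma)\xi\rangle=-\|\Pi^\perp\xi_1\|^2-2\operatorname{Re}\langle\Pi^\perp\xi_1,\xi_2\rangle+\|\Pi\xi_2\|^2 ,$$
so $\pm(\Pi-\Gamma)\le2\gamma\Gamma+2\Gamma^\perp$. For $|x|\le2$, the matrix $\mathcal B-x\Pi$ thus lies between the two matrices
$$\mathcal A-x\Gamma\mp(5\gamma\Gamma+5\Gamma^\perp).$$
A shift by $5$ changes no signs on the range of $\Gamma^\perp$. Hence
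$$\nu_{\mathcal A}(x-5\gamma)\le\nu(x)+j\le\nu_{\mathcal A}(x+5\gamma),$$
which gives the first statement.

The inverse of the Schur complement is a compression of $\mathcal B^{-1}$, and compression does not increase singular values. Together with Weyl's inequality, this gives the second statement. $\square$

### Proof of Lemma 6

Call an index $j$ *typical* if the singular vectors of $X$ obey $\|P^\perp u_j\|,\|Q^\perp v_j\|\le1/20$. The other indices have total weight at most $400(\|P^\perp X\|_2^2+\|XQ^\perp\|_2^2)\to0$.

The function $f_j=\sigma_1+\dots+\sigma_j$ is a norm. Let $\Xi$ be an independent Gaussian with covariance $R$, and put $\tau=4w_1$. Since $\Sigma+\tau^2R\le(1+\tau^2/t)\Sigma$, Jensen's inequality gives
$$\mathbb E[f_j(X+\tau\Xi)-f_j(X)]\le(\tau^2/t)\,\mathbb Ef_j(X)\le\tau^2\sqrt j/t .\tag{C.1}$$
The conditional mean of this increment, given $X$, is nonnegative.

Let $\phi_k=2^{-1/2}\binom{u_k}{v_k}$ and
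$$\xi=\operatorname{Re}\langle\phi_j,\hat\Xi\phi_{j+1}\rangle=\tfrac12\operatorname{Re}\langle u_jv_{j+1}^*+u_{j+1}v_j^*,\Xi\rangle .$$
Use $\phi_1,\dots,\phi_{j-1}$ and $(\phi_j+\operatorname{sgn}(\xi)\phi_{j+1})/\sqrt2$ in Ky Fan's maximum principle. This bounds the conditional mean from below by $\tau\,\mathbb E_\Xi|\xi|-(\sigma_j-\sigma_{j+1})/2$.

If $j$ and $j+1$ are typical, (3.1) gives $\|R(u_jv_{j+1}^*+u_{j+1}v_j^*)\|_2\ge1$. Then $\xi$ has variance at least $1/8$, and $\mathbb E_\Xi|\xi|\ge1/4$. If moreover $\sigma_j-\sigma_{j+1}\le w_1$, the conditional mean is at least $w_1/2$. By (C.1), this event has probability at most $32w_1\sqrt j/t$.

The sum of these probabilities over $j\le1/t$ is $O(t^{1/2})$. With probability tending to one, these indices include every $\sigma_j\ge t^{1/3}$. So with probability tending to one, no leaf of length $w_1$ contains two consecutive typical indices. A leaf with $N_W>T^2$ has that length, so at least a third of its indices are not typical. Such leaves are therefore negligible. $\square$

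### Proof of Lemma 7

Let $\Xi$ again be an independent Gaussian with covariance $R$. The Gaussian Poincaré inequality, conditional on $X'$, gives
$$\mathbb E\|F_I(X)-F_I(Y)\|_2^2\le Cw^2\,\mathbb E\|\partial_\Xi F_I(X)\|_2^2 .$$
The directional derivative vanishes unless $S_I\le3MT^3$.

Let $\Gamma_I$ be the spectral projector of $\hat X$ on $[y-3\ell,y+3\ell]$. Its rank is at most $CS_I$. In an eigenbasis of $\hat X$ with eigenvalues $x_a$, the derivative of $\chi((\hat X-y)/\ell)$ has entries $\hat\Xi_{ab}$ times a divided difference. This vanishes unless one of the two eigenvalues, say $x_a$, lies in $[y-3\ell,y+3\ell]$. In that case its square is at most $C\omega_I(x_b)/\ell^2$ if $x_b\ge y/2$, and at most $C/y^2$ otherwise. Since $R\le1$, we have $\mathbb E_\Xi|\hat\Xi_{ab}|^2\le1$.

For the scalar cutoff we use $\omega_I'^2\le C\omega_I/\ell^2$, which gives $\mathbb E_\Xi|\partial_\Xi S_I|^2\le CS_I/\ell^2$. Altogether,
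$$\mathbb E_\Xi\|\partial_\Xi F_I(X)\|_2^2\le\frac{CMT^3S_I}{\ell^2}+\frac C{y^2}\,\mathbb E_\Xi\|\hat\Xi\Gamma_I\|_2^2 .$$
Multiply by $w^2y^2$ and sum over $I$. The projectors $\Gamma_I$ have bounded overlap, and $\mathbb E\|\Xi\|_2^2\le1/t$. By (4.2), the expected sum is at most $C(T^3/M+w^2/t)\le CT^3/M$. $\square$

## References

[1] O. Bohigas, M.-J. Giannoni and C. Schmit, Phys. Rev. Lett. 52 (1984) 1.

[2] J. Cotler et al., *Black holes and random matrices*, JHEP 05 (2017) 118.

[3] J. Garrison and T. Grover, *Does a single eigenstate encode the full Hamiltonian?*, Phys. Rev. X 8 (2018) 021026.

[4] Z.-C. Yang, C. Chamon, A. Hamma and E. Mucciolo, *Two-component structure in the entanglement spectrum of highly excited states*, arXiv:1506.01714.

[5] S. Geraedts, R. Nandkishore and N. Regnault, *Many body localization and thermalization: insights from the entanglement spectrum*, arXiv:1603.00880.

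[6] X. Chen and A. Ludwig, *Universal spectral correlations in the chaotic wave function, and the development of quantum chaos*, arXiv:1710.02686.

[7] X. Cao and T. Faulkner, *Ramp from replica trick*, arXiv:2405.15873.

[8] H. Liu and S. Vardhan, *Entanglement entropies of equilibrated pure states in quantum many-body systems and gravity*, PRX Quantum 2 (2021) 010344.

[9] H. Wang and Z. Yang, *A semiclassical ramp from RT surfaces*, arXiv:2611.39299.

[10] S. Popescu, A. Short and A. Winter, *Entanglement and the foundations of statistical mechanics*, Nature Phys. 2 (2006) 754.

[11] M. Bauer, D. Bernard and T. Jin, *Universal fluctuations around typicality for quantum ergodic systems*, arXiv:1907.08081.

[12] B. Landon, P. Sosoe and H.-T. Yau, *Fixed energy universality of Dyson Brownian motion*, Adv. Math. 346 (2019) 1137.

[13] T. Claeys, T. Neuschel and M. Venker, *Boundaries of sine kernel universality for Gaussian perturbations of Hermitian matrices*, Random Matrices Theory Appl. 8 (2019).

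[14] L. Erdős, T. Krüger and D. Schröder, *Random matrices with slow correlation decay*, Forum Math. Sigma 7 (2019) e8.

[15] N. Rosenzweig and C. Porter, Phys. Rev. 120 (1960) 1698.

[16] P. Bourgade, L. Erdős, H.-T. Yau and J. Yin, *Universality for a class of random band matrices*, Adv. Theor. Math. Phys. 21 (2017) 739.

[17] F. Yang and J. Yin, *Delocalization and bulk universality for finite-volume Anderson models at weak disorder*, arXiv:2612.36895.

[18] P. Bourgade, L. Erdős and H.-T. Yau, *Universality of general β-ensembles*, arXiv:1104.2272.

[19] A. Kuijlaars and E. Miña-Díaz, *Universality for conditional measures of the sine point process*, arXiv:1703.02349.

[20] D. Lubinsky, *Bulk universality holds in measure for compactly supported measures*, J. Anal. Math. 116 (2012) 219.

[21] S. Sugiura and A. Shimizu, *Canonical thermal pure quantum state*, Phys. Rev. Lett. 111 (2013) 010401.

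[22] R. Bhatia, *Matrix Analysis*, Springer (1997).

[23] I. Arad, T. Kuwahara and Z. Landau, *Connecting global and local energy distributions in quantum spin models on a lattice*, J. Stat. Mech. (2016) 033301.

[24] A. Soshnikov, *Determinantal random point fields*, Russian Math. Surveys 55 (2000) 923.

[25] E. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer (1997).

[26] T. Shirai and Y. Takahashi, *Random point fields associated with certain Fredholm determinants I*, J. Funct. Anal. 205 (2003) 414.
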